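# Short Proofs for the Max Coloring Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

In max coloring, the nodes of a graph have positive weights, and a proper coloring pays for the heaviest node of each color. Epstein and Levin proved that on a hereditary graph class, an algorithm with absolute ratio $C$ for ordinary coloring yields an algorithm for max coloring. A deterministic online algorithm yields a deterministic $4C$-competitive one. Any online algorithm yields a randomized $eC$-competitive one, against an oblivious adversary. A deterministic polynomial time algorithm yields a deterministic $eC$-approximation.

We derive this theorem from one inequality, which charges each optimal color separately. The constant 4 then comes from one geometric series, the constant $e$ from one integral, and the offline result from a shortest path. We also give a short, self-contained proof of their lower bound of 4 for deterministic and randomized online max coloring of intervals that have arbitrary lengths and arrive in arbitrary order.

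## 1 Introduction

An input to *max coloring* is a graph $G=(V,E)$ with weights $w:V\to(0,\infty)$. In a proper coloring of $G$, the *weight of a color* is the largest weight of a node having that color. The *cost* of the coloring is the total weight of its colors, and OPT denotes the minimum cost. If all weights are 1, then OPT is the chromatic number $\chi(G)$. A graph class is *hereditary* if it is closed under taking induced subgraphs.

An online algorithm sees the nodes one at a time, each with its weight and its edges to earlier nodes, and must color each node immediately and permanently. A node of an interval graph is given as a closed interval. The *List Model* allows any order of arrival, and the *Time Model* requires non-decreasing left endpoints. The upper bounds below hold in any model in which a subsequence of a legal input is legal.

An algorithm has *ratio* $R$ if its expected cost is at most $R\cdot\mathrm{OPT}$ on every fixed input. Thus ratios are absolute and the adversary is oblivious. We call such an algorithm *$R$-competitive* if it is online, and an *$R$-approximation* if it is offline and runs in polynomial time.

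Pemmaraju, Raman and Varadarajan [10] studied max coloring of interval graphs as a model of memory management. Pemmaraju and Raman [9] reduced offline max coloring to ordinary coloring with a loss of a factor of 4. The main theorem of Epstein and Levin [2, Theorems 5, 6 and 8] achieves the factor 4 deterministically online, and the factor $e$ both online with randomization and deterministically offline. They also proved a lower bound of 4 for interval graphs in the List Model [2, Theorem 16]. Raman [11] independently obtained offline factors of 3 (deterministic) and $e$ (randomized). We know these last results only from the account in [2], and we compare our proofs with those of [2], the only ones we know for the full statements.

The constants 4 and $e$ are familiar from *online bidding*, where one bids powers of 2 or randomly shifted powers of $e$. Chrobak, Kenyon, Noga and Young [1] present these folklore strategies and their history.

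**Our results:** In Section 2 we prove the main theorem of [2] in full. The original analysis groups the optimal colors on a second geometric scale and bounds OPT in terms of the group sizes. It then rearranges a triple sum to obtain the ratio $C\alpha^{k+1}/(k(\alpha-1))$, and reaches $eC$ by a limit in the parameters $\alpha$ and $k$. Our proof needs none of these steps, because it charges each optimal color according to its exact weight.

The online algorithm is that of [2], with a continuous shift in the randomized case, and the observation behind Lemma 1 also underlies [2, Lemma 3]. The two estimates that finish the analysis are the bidding estimates, which we prove in a line each. For the offline result we use a shortest path, a device that Goemans and Kleinberg [4] applied to minimum latency. It replaces the enumeration of critical shifts in [2], and it only adds and compares weights.

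In Section 3, which is independent of Section 2, we prove the lower bound of 4. The new point is to give the light and heavy parts of each block the same clique bound, and to double this bound from block to block. One recurrence then handles deterministic and randomized algorithms together, with no stopping thresholds between blocks.

## 2 Algorithms

Fix a hereditary graph class, and an algorithm $\mathcal A$ that colors every graph $H$ of the class with at most $C\cdot\chi(H)$ colors.

For $b>1$ and $u\in[0,1)$, let $T=\{b^{i+u}: i\in\mathbb Z\}$. The sets
$$V_t=\{v\in V:\ t/b<w(v)\le t\},\qquad t\in T,$$
partition $V$. The algorithm $\mathrm{ROUND}(b,u)$ colors each non-empty $V_t$ by a separate copy of $\mathcal A$ with a separate palette. It is online if $\mathcal A$ is online. Let $W_1,\dots,W_r$ be the weights of the colors in an optimal solution, so that $\mathrm{OPT}=\sum_j W_j$.

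**Lemma 1** *The cost of $\mathrm{ROUND}(b,u)$ is at most*
$$C\sum_{j=1}^{r}\ \sum_{t\in T,\ t<bW_j} t .$$

**Proof.** The nodes of $V_t$ are heavier than $t/b$, so the optimal solution gives them only colors $j$ with $t<bW_j$. Hence $\mathcal A$ uses at most $C\cdot|\{j: t<bW_j\}|$ colors on $V_t$, each of weight at most $t$. Now sum over $t$. ■

If $\mathcal A$ is randomized, the same proof bounds the expected cost for each fixed $u$, since the sets $V_t$ do not depend on the random bits of $\mathcal A$.

**Theorem 2** *Suppose that a hereditary graph class has a $C$-competitive coloring algorithm $\mathcal A$. Then max coloring on this class, in the same model, has a randomized $eC$-competitive algorithm. If $\mathcal A$ is deterministic, it also has a deterministic $4C$-competitive algorithm.*

**Proof.** For the deterministic claim, take $b=2$ and $u=0$. The powers of 2 below $2W_j$ sum to less than $4W_j$, so Lemma 1 bounds the cost by $4C\cdot\mathrm{OPT}$.

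For the randomized claim, take $b=e$ and draw $u$ uniformly from $[0,1)$. Every real number is uniquely of the form $i+u$, so the inner sum in Lemma 1 has expectation
$$\int_0^1\sum_{i:\ i+u<\ln(eW_j)}e^{i+u}\,du=\int_{-\infty}^{\ln(eW_j)}e^s\,ds=eW_j .$$
Hence the expected cost is at most $eC\cdot\mathrm{OPT}$. ■

**Theorem 3** *If a hereditary graph class has a deterministic $C$-approximation $\mathcal A$ for coloring, then it has a deterministic $eC$-approximation for max coloring.*

**Proof.** Sort the nodes by weight as $v_1,\dots,v_n$. For all $0\le i<j\le n$, run $\mathcal A$ on the segment $v_{i+1},\dots,v_j$, and create an arc $(i,j)$ whose length is the cost of the resulting coloring. Find a shortest path from $0$ to $n$, and output the colorings of its segments with separate palettes. This takes polynomial time.

For every $u$, the non-empty sets $V_t$ are segments, so the output of $\mathrm{ROUND}(e,u)$ on the sorted input corresponds to a path from $0$ to $n$. Our cost is therefore at most the average cost of $\mathrm{ROUND}(e,u)$, which we have just bounded by $eC\cdot\mathrm{OPT}$. ■

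This completes the proof of the main theorem. Its applications follow as in [2], from known algorithms for ordinary coloring. In the List Model there are deterministic algorithms of ratio 3 for intervals [7] and ratio 2 for unit intervals [3]. In the Time Model, First-Fit colors intervals optimally [5]. Perfect graphs can be colored optimally in polynomial time [6].

**Corollary 4** *Online max coloring of intervals admits the following deterministic and randomized ratios, respectively: $12$ and $3e$ in the List Model, $8$ and $2e$ for unit intervals in the List Model, and $4$ and $e$ in the Time Model. Max coloring of perfect graphs has a deterministic $e$-approximation.*

## 3 Lower bound

We now work in the List Model. Every interval is either *light*, of weight 1, or *heavy*, of weight 2. The *depth* of a set of intervals is the largest number of them that share a point. A set of depth $d$ can be colored with $d$ colors, greedily from left to right.

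As in [2], the input consists of disjoint blocks, each having a light part followed by a heavy part. Lemma 6 is the construction of Kierstead and Trotter [7], with two weights as in [2], written as an induction. Lemma 7 implements the idea, used in [2], of guessing the algorithm's answers in many copies (see [8] for the unweighted randomized bound). The new argument is the proof of Theorem 8.

**Definition 5** *A strategy is a deterministic rule that presents a bounded number of intervals, all light ones before all heavy ones. Each move may depend on which of its own earlier intervals share a color. It forces $m$ colors if its intervals receive at least $m$ colors whenever they are properly colored.*

By scaling, a strategy can be played inside any range of positive length. To play several copies *in parallel*, we give them disjoint closed ranges, run the light part of each copy in turn, and then run the heavy part of each copy in turn.

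**Lemma 6** *For every integer $k\ge1$, some strategy forces $6k-4$ colors, while its light intervals and its heavy intervals each have depth at most $k$.*

**Proof.** Starting from the empty strategy, we add $k$ light layers and then $k$ heavy layers. Each layer raises the depth bound for its own weight by one. The first layer of each weight is a single interval covering everything presented so far, and it forces one more color. We show that each of the other $2k-2$ layers forces three more colors, for a total of $6k-4$.

Suppose that the current strategy forces $m$ colors, and that its depth bound for the weight of the new layer is $d\ge1$. Play $3\cdot2^{m+2}+1$ copies of it in parallel. If at least $m+3$ colors appear, stop. Otherwise, by the pigeonhole principle, four copies receive the same set $X$ of colors, where $|X|\ge m$.

Choose points $x_0<\dots<x_4$ outside the ranges of all copies, so that each $[x_{j-1},x_j]$ contains one of these four copies. Present $[x_0,x_1]$ and $[x_3,x_4]$. If their colors differ, present $[x_1,x_3]$. If their colors agree, present $[x_1,x_2]$ and $[x_2,x_3]$. In both cases the new intervals receive three distinct colors, none of which is in $X$.

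The new intervals meet each other only at the points $x_j$. Each such point lies in at most two new intervals and in no old one. So the depth for this weight is at most $\max\{d+1,2\}=d+1$. ■

**Lemma 7** *For every integer $k\ge1$ there is a random sequence of intervals, called a $k$-block, that consists of light intervals of depth at most $k$ followed by heavy intervals of depth at most $k$. It is drawn independently of the algorithm, and every online algorithm, after any earlier input, uses at least $6k-5$ colors on it in expectation.*

**Proof.** Suppose that the strategy of Lemma 6 presents at most $f$ intervals. After each interval it needs just one *answer* in $\{1,\dots,f\}$, namely the index of its first interval with the same color.

Play $M$ copies in parallel, and give each copy $f$ independent uniform residues modulo $f$. Disguise the $j$-th answer to a copy by adding its $j$-th residue, modulo $f$. A copy stops if the disguised answers fit no proper coloring of its intervals. Thus every copy presents a prefix of a legal play, and the depth bounds hold.

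Each disguised answer is uniform, even given the algorithm's random bits and everything that happened earlier. The disguised answers determine the sequence. Hence the sequence has a fixed distribution, and is independent of those bits and of the earlier input.

With probability $1-(1-f^{-f})^M$, all the residues of some copy are zero. That copy receives true answers and forces $6k-4$ colors. For large $M$, the expected number of colors is therefore at least $6k-5$. ■

**Theorem 8** *No deterministic or randomized online algorithm for max coloring of interval graphs in the List Model has a ratio below 4, even if all weights are 1 or 2.*

**Proof.** Consider an algorithm of ratio $R$. Present independent blocks in disjoint ranges, where block $i$ is a $2^i$-block, for $i=0,1,2,\dots$. Let $h_i$ be the expected number of colors of weight 2 after block $i$. Let $P_i$ be the prefix of the input that ends with the light part of block $i+1$, and let $n_i$ be the expected number of colors used on $P_i$.

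The expected cost of the algorithm on $P_i$ is $n_i+h_i$. Offline, $P_i$ can be colored with $2^{i+1}$ colors, using only the first $2^i$ of them for heavy intervals, at a cost of at most $3\cdot2^i$. Since $P_i$ is independent of the algorithm's random bits,
$$n_i+h_i\le 3R\cdot2^i. \tag{1}$$

By Lemma 7, the expected number of colors after block $i+1$ is at least $12\cdot2^i-5$. Every color first used in the heavy part of this block has weight 2, so
$$h_{i+1}-h_i\ge 12\cdot2^i-5-n_i. \tag{2}$$

Eliminating $n_i$ and dividing by $2^{i+1}$ gives
$$\frac{h_{i+1}}{2^{i+1}}-\frac{h_i}{2^i}\ \ge\ \frac32\,(4-R)-\frac5{2^{i+1}}.$$
If $R<4$, then $h_i/2^i$ tends to infinity. But (1) implies $h_i/2^i\le3R$. ■

## 4 Concluding remarks

The proof of Theorem 8 uses only the depths of a block and the number of colors it forces. For example, let a $k$-block consist of $k$ light copies followed by $k$ heavy copies of one unit interval, and place the blocks from left to right. Such a block forces $2k$ colors, so $12\cdot2^i-5$ becomes $4\cdot2^i$ in (2), and the same calculation gives $R\ge4/3$. This recovers the randomized lower bound of [2] for unit intervals in the Time Model. We have not reproved the remaining lower bounds of [2], which concern First-Fit, deterministic algorithms in the Time Model, and unit intervals in the List Model.
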